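# Optimal Sparse Generalized Linear Prediction for Block-missing Multi-modality Data Without Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression can be fitted to block-missing multi-modality data whenever every two modalities are sometimes observed together. This article finds the corresponding law for generalized linear models, with no model for the predictors. For every smooth increasing link and every missing pattern, we give a necessary and sufficient condition for identification. Complete cases can be avoided only if the mean function is a ratio of exponential polynomials, and the form of this ratio dictates which modalities must overlap. Among the standard links, the identity needs pairs of modalities, the logit and log need about half of them, and the probit and complementary log-log need all of them. The condition yields an explicit effective sample size $N_\mu$. For all standard links, a polynomial-time estimator that imputes nothing has squared prediction error $O_p(s\log p/N_\mu)$ with $p$ predictors and sparsity $s$. A lower bound, valid for every link and pattern, matches this rate up to a constant when $s^3\log p\le N_\mu$. Otherwise the upper and lower bounds differ by at most a factor $\log p$.

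**Keywords:** Block-missing; Effective sample size; Identification; Logistic regression; Minimax rate; Multi-modality.

## 1. Introduction

Biomedical studies often combine imaging, genetic and laboratory measurements, and few subjects receive all of them. For linear prediction, Yu et al. (2020) showed that the scarcity of complete cases need not matter. Their DISCOM procedure estimates each covariance from the subjects who supply it, so its accuracy is governed by the smallest overlap between two modalities. Risebrow and Berrett (2026) obtained matching upper and lower bounds for the linear model. Many responses, however, are diagnoses or counts, and the score of a nonlinear model involves all modalities at once. It is then unclear whether anything can be estimated without complete cases.

Existing methods for nonlinear models follow three routes. Likelihood and imputation methods model the missing predictors (Ibrahim 1990). Augmentation methods improve an estimator built from complete cases (Robins et al. 1994; Zhao and Candès 2025). The third route assumes that coordinates are deleted independently. In that setting Goel et al. (2019) learn Ising models, and Ray Choudhury et al. (2026), the work closest to ours, give upper and lower bounds for logistic regression with an unknown predictor distribution. Independent deletion gives every pattern positive probability, so the question of identification does not arise there. In a different direction, Bullins et al. (2016) showed that some losses cannot be minimized from partial observations when no model is assumed.

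In this article, we determine which missing patterns identify a generalized linear model, for every link. We then derive the effective sample size and an estimator that attains it. Three consequences illustrate the answer.

- With three or more modalities, pairwise overlaps suffice only for the linear model.
- Logistic regression needs no complete cases if the modalities split into two groups, each of which is observed together with any one further modality. This condition is also necessary.
- No link given by a distribution function does better than the logit, whatever the pattern.

Some ingredients are borrowed. The factorization of the logistic residual in (2) below is used for double robustness by Tchetgen Tchetgen (2013) and Tan (2019). Estimation through a variational inequality follows Juditsky and Nemirovski (2019) and Ray Choudhury et al. (2026), and our algorithm is that of Zinkevich (2003). The logit and sums of exponentials also play a special role in a different identification problem, binary panels with fixed effects (Chamberlain 2010; Davezies et al. 2023). To our knowledge, the classification, the effective sample size for nonlinear links, and the construction proving necessity are new.

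Section 2 develops the method, Section 3 states the theory, and Section 4 gives examples. Section 5 concludes. Proofs are in the Appendix.

## 2. Motivation and Methodology

There are $K\ge2$ modalities, and $[K]=\{1,\dots,K\}$. Modality $k$ has predictors $X^{(k)}\in\mathbb R^{p_k}$. Let $p=\sum_kp_k$ and $X=(1,X^{(1)},\dots,X^{(K)})$, with coordinates $X_0=1,X_1,\dots,X_p$. We assume
$$E(Y\mid X)=\mu(X^T\beta^0),\qquad \|\beta^0\|_1\le R. \tag{1}$$
The mean function $\mu:\mathbb R\to\mathbb R$ is known and continuously differentiable, with $0<\mu'(u)\le C_\mu e^{C_\mu|u|}$.

The pairs $(X_i,Y_i)$ are iid. Subject $i$ reveals $Y_i$ and the modalities in a fixed set $O_i\subseteq[K]$. This amounts to conditioning on a pattern that is missing completely at random. Put
$$n(S)=\#\{i:S\subseteq O_i\},\qquad n_{\rm pair}=\min_{k,l}n(\{k,l\}),\qquad n_{\rm complete}=n([K]).$$
Let $\mathbb P_S$ be the average over the $n(S)$ subjects who reveal $S$. The vector $X_S$ consists of the intercept and the modalities in $S$. For a coefficient vector $\beta$, write $\eta_k=X^{(k)T}\beta^{(k)}$, $\eta_A=\sum_{k\in A}\eta_k$ and $\eta=X^T\beta$. Finally, $\Sigma=E(XX^T)$ and $\|b\|_\Sigma^2=b^T\Sigma b$.

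### 2.1. Motivation

Let $\mu$ be logistic and $A\subseteq[K]$. Multiplying the residual by a positive weight gives
$$e^{-\eta_A}(1+e^{\eta})\{\mu(\eta)-Y\}=(1-Y)e^{\beta_0+\eta_{A^c}}-Ye^{-\eta_A}. \tag{2}$$
The first term involves only the modalities in $A^c$, and the second only those in $A$. After multiplication by a predictor from modality $k$, the two expectations can be estimated from different subjects: those who reveal $A^c\cup\{k\}$ and those who reveal $A\cup\{k\}$. Nobody has to reveal everything.

### 2.2. Effective Sample Size of a Link

**Definition 1.** A *representation of $\mu$ of type* $(m_1,\dots,m_d)$, with all $m_a\ge1$, is an identity $\mu g=f$ on $\mathbb R$, where
$$f(u)=\sum_{a=1}^df_a(u)e^{\theta_au},\qquad g(u)=\sum_{a=1}^dg_a(u)e^{\theta_au}\ge0,\qquad g\not\equiv0 .$$
Here the $\theta_a$ are distinct reals, and $f_a,g_a$ are real polynomials of degree less than $m_a$. The representation is *positive* if $g>0$. Together with a partition $G_1,\dots,G_d$ of $[K]$, it defines the *required family*
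$$\mathcal S=\{G_a^c\cup T:\ 1\le a\le d,\ T\subseteq G_a,\ |T|\le m_a\}.$$
The family $\{[K]\}$ also counts as a required family, for every $\mu$. The *effective sample size* is
$$N_\mu=\max_{\mathcal S}\ \min_{S\in\mathcal S}n(S), \tag{3}$$
where the maximum is over all required families.

If $|G_a|\le m_a$ for some $a$, then $[K]\in\mathcal S$. So only the finitely many types with $\sum_a(m_a+1)\le K$ matter. For each such type that occurs we fix one representation, positive if possible. Define
$$n_{\rm split}=\max_{A\subseteq[K]}\ \min_{k\in[K]}\ \min\{n(A\cup\{k\}),\,n(A^c\cup\{k\})\}.$$

**Proposition 1.** For every pattern:

(a) $N_\mu\le n_{\rm pair}$ for all links, with equality for the identity link.

(b) $N_\mu\le n_{\rm split}$ if $\mu$ is not a rational function, in particular if it is a distribution function. Equality holds for the logit and log links.

(c) $N_\mu=n_{\rm complete}$ for the probit, complementary log-log and Cauchy links.

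### 2.3. Estimate of $\beta^0$

Suppose $N=N_\mu\ge1$, and take a required family $\mathcal S$ attaining (3). Put $\gamma_k=\theta_a$ for $k\in G_a$, and define
$$w_\beta(X)=g(\eta)\exp\Big(-\sum_k\gamma_k\eta_k\Big),\qquad \Psi(\beta)=E\big[Xw_\beta(X)\{\mu(\eta)-Y\}\big].$$
If $N=n_{\rm complete}$, use $\mathcal S=\{[K]\}$ and $w_\beta=1$ instead. The general form of (2) is
$$w_\beta(X)\{\mu(\eta)-Y\}=\sum_{a}\{f_a(\eta)-Yg_a(\eta)\}\exp\Big\{\theta_a\beta_0+\sum_{k\notin G_a}(\theta_a-\gamma_k)\eta_k\Big\}.$$
Multiply by $X_j$ and expand the polynomials in $\beta_0,\eta_1,\dots,\eta_K$. Each term arising from the $a$th summand involves at most $m_a$ modalities of $G_a$. Therefore
$$\Psi_j(\beta)=\sum_{S\in\mathcal S_j}E[X_jh_{jS}], \tag{4}$$
where $\mathcal S_j$ consists of those $S\in\mathcal S$ for which $X_j$ belongs to $X_S$, and $h_{jS}$ is a known function of $(\beta_0,(\eta_k)_{k\in S})$ and $Y$.

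Each $h_{jS}$ is affine in $Y$. It and its gradient in $(\beta_0,(\eta_k)_{k\in S})$ grow at most exponentially. Hence there are $C_0$ and $M_0\ge1+R$, depending only on $(\mu,K,R)$, such that for $\|\beta\|_1\le R$,
$$|h_{jS}|+\|\nabla h_{jS}\|_2\le \frac{C_0\,\Xi_S^{1/2}}{\|X_S\|_{\max}},\qquad \Xi_S=(1+Y^2)e^{M_0\|X_S\|_{\max}}. \tag{5}$$

We estimate each term of (4) from all subjects who supply it. With a tuning constant $\tau$, set
$$\hat\Psi_j=\sum_{S\in\mathcal S_j}\mathbb P_S[X_jh_{jS}],\qquad \hat v_j=\sum_{S\in\mathcal S_j}\mathbb P_S[X_j^2\Xi_S],\qquad \lambda_j=\tau\Big(\sqrt{\frac{\hat v_j\log p}{N}}+\frac{\log p}N\Big).$$
Let $\Gamma^2=\sum_j\{C_0(2^K\hat v_j)^{1/2}+\lambda_j\}^2$ and $I=\lceil(R\Gamma N)^2\rceil$. Let $\Pi$ be the Euclidean projection onto $\{\|\beta\|_1\le R\}$. Starting from $b_1=0$, compute
$$b_{t+1}=\Pi\Big[b_t-\frac{R}{\Gamma\sqrt I}\big\{\hat\Psi(b_t)+(\lambda_j\,{\rm sign}\,b_{tj})_j\big\}\Big],\qquad \hat\beta=\frac1I\sum_{t=1}^Ib_t. \tag{6}$$

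## 3. Theoretical Study

### 3.1. Identification

Let $\mathcal Q_M$ be the set of laws satisfying (1) with $\Sigma$ nonsingular and $E[(1+Y^2)e^{M\|X\|_{\max}}]<\infty$. A pattern *identifies* the model if any two laws in $\mathcal Q_M$ that give the same distribution of the observed data have the same $\beta^0$.

**Theorem 1.** Let $M\ge M_0$ and $\min_kp_k\ge2$. A pattern identifies the model if and only if $N_\mu\ge1$. If $\mu$ takes values in $(0,1)$, this remains true when $Y$ is restricted to $\{0,1\}$.

**Corollary 1.** Suppose that every set of $r$ modalities is revealed by some subject, and that no larger set is.

(a) If $K\ge3$ and $r=2$, the model is identified if and only if $\mu$ is affine.

(b) Logistic regression is identified if and only if $r\ge\lceil K/2\rceil+1$. Probit regression is identified if and only if $r=K$.

(c) If $K=4$ and $r=3$, the only distribution functions $\mu$ for which the model is identified are the logistic ones, up to location and scale.

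*Remark 1.* Theorem 1 shows that the weights of Section 2.3 exhaust the possibilities. When they fail, every method fails, including every imputation method, however many incomplete subjects are available.

### 3.2. Convergence Rate

Let $\mathcal P$ be the set of laws satisfying (1) and the following conditions.

**(A1)** $\Sigma$ is finite and $E[XX^T(1+Y^2)e^{M\|X\|_{\max}}]\preceq L\Sigma$.

**(A2)** $\Sigma\succeq\kappa\,{\rm diag}(\Sigma)\succ0$.

**(A3)** $\beta^0$ has at most $s$ nonzero entries, where $s\ge1$.

Condition (A1) holds whenever the predictors and $E(Y^2\mid X)$ are bounded. Constants below may depend on $\mu,K,R,M,L,\kappa$, but not on $p$, $s$ or the pattern.

**Theorem 2.** Let $M\ge M_0$. Suppose that $N_\mu\ge1$ is attained by $\{[K]\}$ or by a positive representation, as it is for every link named in Proposition 1, and use that family in (6). For each $\alpha\in(0,1)$ there are $\tau$ and $C$ such that, under every law in $\mathcal P$, with probability at least $1-\alpha$,
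$$\|\hat\beta-\beta^0\|_\Sigma^2\le C\min\Big\{\frac{s\log p}{N_\mu},\ \sqrt{\frac{\log p}{N_\mu}},\ 1\Big\}.$$

*Remark 2.* No condition linking $s$ to the sample size is needed. Under (A1), the expected number of iterations is polynomial in $N_\mu$ and $p$. The field $\hat\Psi$ need not be a gradient or even monotone, and the theorem applies directly to the output of (6).

### 3.3. Minimax Lower Bound

**Theorem 3.** For every $\mu,K,R,M$ there are $L_0,\kappa_0,c>0$ with the following property. Let $L\ge L_0$, $\kappa\le\kappa_0$, $s\ge2K$ and $p_*=\min_kp_k\ge16s^2$. For every pattern and every estimator $\tilde\beta$, there is a law in $\mathcal P$ under which, with probability at least $1/4$,
$$\|\tilde\beta-\beta^0\|_\Sigma^2\ge c\max\Big[\min\Big\{\frac{s\log p_*}{N_\mu},\Big(\frac{\log p_*}{N_\mu}\Big)^{2/3},1\Big\},\ \min\Big\{\frac s{N_\mu},\frac1{\sqrt{N_\mu}},1\Big\}\Big].$$
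Here $1/0=\infty$. If $\mu$ takes values in $(0,1)$, the law can be chosen with $Y\in\{0,1\}$.

*Remark 3.* Suppose both theorems apply and $\log p_*\asymp\log p$. The minimax rate is then exactly $s\log p/N_\mu$ when $s^3\log p\le N_\mu$. In all regimes the bounds differ by a factor $O(\log p)$, and uniformly consistent prediction is possible if and only if $N_\mu/\log p\to\infty$.

*Remark 4.* For a general link, the laws used in Theorems 1 and 3 have exponential tails of any prescribed rate. For the identity, log and logit links, bounded predictors suffice (Appendix A.6).

## 4. Examples

Table 1 evaluates (3) for three patterns.

**Table 1.** Effective sample sizes.

| Pattern | Identity | Logit, log | Probit |
|---|---|---|---|
| $K=3$: 200 subjects per pair, 20 complete | 220 | 20 | 20 |
| $K=4$: 200 per triple, 20 complete | 420 | 220 | 20 |
| $K=6$: 100 per set of four, none complete | 600 | 100 | 0 |

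These numbers describe the worst predictor distribution. With three modalities, pairs do not identify logistic regression at all laws. The next result shows that they do so at typical laws.

**Proposition 2.** Let $\mu$ be logistic, $M\ge M_0$, and fix $\beta^0$. Suppose that $n(S),n(T)\ge1$, $S\cup T=[K]$ and $S\cap T\ne\emptyset$. Let $Q$ be a predictor law with a density and bounded support. Partition the range of $X_{S\cap T}$ into cells $E_1,\dots,E_{p+2}$ of positive probability. For small $v_1,\dots,v_{p+2}\in\mathbb R^{p+1}$, let $dQ_v\propto(1+\sum_c1_{E_c}v_c^TX)\,dQ$. For Lebesgue-almost every such $v$, every law in $\mathcal Q_M$ with the same observed-data distribution as the binary logistic model $(Q_v,\beta^0)$ has coefficient vector $\beta^0$.

## 5. Conclusion

The pairwise sample size of DISCOM is the simplest case of formula (3), which decides identification for every link and gives the minimax effective sample size for the standard ones. The logit and probit links are nearly interchangeable with complete data. Under block-missingness, one can be estimable while the other is not identified.

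The results assume a correct conditional mean, and their constants depend on $K$. Two questions about rates remain open: the logarithmic gap when $s^3\log p>N_\mu$, and the upper bound for links whose best representation has a denominator with real zeros. Theorem 1 covers such links.

## Appendix: Proofs

### A.1. Proof of Proposition 1 and Corollary 1

Type $(1)$ would make $\mu$ constant. If $d=1$ and $m_1\ge2$, all pairs belong to $\mathcal S$. If $d\ge2$, a pair either has at most one element in $G_1$ or lies in $G_2^c$, so it is contained in a member of $\mathcal S$. The identity has type $(2)$, which proves (a).

If $\mu$ is not rational, then $d\ge2$. With $A=G_1$, we have $A^c\cup\{k\}\in\mathcal S$ and $A\cup\{k\}\subseteq G_2^c\cup\{k\}\in\mathcal S$. A distribution function is not rational, because its limits at $\pm\infty$ are finite and different. The functions $e^u/(1+e^u)$ and $e^u/1$ have type $(1,1)$. This proves (b).

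A nonzero exponential polynomial is asymptotic to $cu^je^{\theta u}$ as $u\to\infty$. Hence $1-\mu=(g-f)/g$ cannot decay faster than every exponential, which excludes the probit and complementary log-log links. The arctangent has no meromorphic extension to $\mathbb C$, which excludes the Cauchy link. This proves (c).

For the corollary, apply Theorem 1. In (a), $d\ge2$ would require $|G_1|,|G_2|\ge2$, and then $\mathcal S$ would contain a set of size at least three. So the type is $(2)$, and a nonnegative affine $g$ is constant. Part (b) follows from Proposition 1. In (c), the only possible type is $(1,1)$, so $\mu$ is a linear-fractional function of $e^{\theta u}$. The limits $0$ and $1$ then force the logistic form. ∎

### A.2. Proof of Sufficiency in Theorem 1, and of Proposition 2

By (1),
$$(\beta-\beta^0)^T\Psi(\beta)=E\big[w_\beta(X)\{\mu(X^T\beta)-\mu(X^T\beta^0)\}X^T(\beta-\beta^0)\big], \tag{7}$$
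and the integrand is nonnegative.

Let $N_\mu\ge1$. Suppose $P,P'\in\mathcal Q_M$ have the same observed-data distribution and coefficients $\beta^0$ and $\beta^0+\Delta$, with $\Delta\ne0$. By (4) and (5), $\Psi$ is the same finite function under both laws. For $0<t<1$, (7) gives $\Delta^T\Psi(\beta^0+t\Delta)\ge0$ under $P$ and $\le0$ under $P'$. So this quantity vanishes.

The event $X^T\Delta\ne0$ has positive probability under $P$. On it, the integrand in (7) is positive for all but finitely many $t$, since $g$ has isolated zeros. Integrating over $t$ gives a contradiction. ∎

For Proposition 2, use (2) with $A=S\setminus T$. After multiplication by $1_{E_c}$, its two terms are functions of $(Y,X_T)$ and $(Y,X_S)$. Any observationally equivalent coefficient $\beta$ therefore satisfies, for all $c$,
$$F_c(v_c,\beta):=E_Q\big[1_{E_c}(1+v_c^TX)e^{-\eta_A}(1+e^\eta)\{\mu(\eta)-\mu(X^T\beta^0)\}\big]=0.$$
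For $\beta\ne\beta^0$ we have $(\beta-\beta^0)^T\nabla_{v_c}F_c>0$. The solutions $(v,\beta)$ with $\beta\ne\beta^0$ thus form a smooth manifold of dimension $\dim v+(p+1)-(p+2)<\dim v$. Its projection on $v$ is a null set. ∎

### A.3. Proof of Theorem 2

Write $\rho=(\log p)/N$ and $\sigma_j^2=EX_j^2$. All suprema are over $\|\beta\|_1\le R$. Since $x^2\le e^x$ for $x\ge0$, (A1) gives
$$\sigma_j^2\le L,\qquad EX_j^4\le L\sigma_j^2,\qquad E[X_j^2\Xi_S]\le L\sigma_j^2. \tag{8}$$

*Step 1: uniform deviation.* Fix $j$ and $S\in\mathcal S_j$. Put $F_\beta=X_jh_{jS}$, $V=X_j^2\Xi_S$ and $m=n(S)$, so that $F_\beta^2\le C_0^2V$. We claim that for $x\ge\log p$, with probability at least $1-2e^{-x}$,
$$\sup_\beta|(\mathbb P_S-E)F_\beta|\le C_1\sqrt{x(\mathbb P_SV+EV)/m}. \tag{9}$$

We symmetrize, in the spirit of Panchenko (2003). Let $\mathbb P_S'$ be the average over an independent copy of the sample. Suppose (9) fails at some $\beta$. By Chebyshev's and Markov's inequalities, with conditional probability at least $1/2$ we have both $|(\mathbb P_S'-E)F_\beta|\le2C_0\sqrt{EV/m}$ and $\mathbb P_S'V\le4EV$. For large $C_1$ these imply
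$$\sup_\beta\Big|\sum_i(F_{\beta,i}-F'_{\beta,i})\Big|>\frac{C_1}4\Big\{x\sum_i(V_i+V_i')\Big\}^{1/2}. \tag{10}$$
The right side is unchanged when an observation is swapped with its copy. We may therefore insert independent random signs $\epsilon_i$ on the left and condition on both samples.

The contraction inequality of Maurer (2016) states that if $|F_{\beta,i}-F_{\beta',i}|\le\|\phi_i(\beta)-\phi_i(\beta')\|_2$ for vector-valued maps $\phi_i$, then
$$E\sup_\beta\sum_i\epsilon_iF_{\beta,i}\le\sqrt2\,E\sup_\beta\sum_{i,k}\epsilon_{ik}\phi_{ik}(\beta).$$
By (5) we can take $\phi_i=C_0V_i^{1/2}\|X_{i,S}\|_{\max}^{-1}(\beta_0,(\eta_{ik})_{k\in S})$, which is linear in $\beta$. The last supremum is $R$ times a maximum of at most $2(p+1)$ Rademacher sums, each with variance at most $C_0^2\sum_iV_i$.

Adding the contribution of $\beta=0$, the signed version of the left side of (10) has conditional mean at most $C\{\log p\sum_i(V_i+V_i')\}^{1/2}$. Changing $\epsilon_i$ changes it by at most $2C_0(V_i^{1/2}+V_i'^{1/2})$. By the bounded differences inequality, (10) has probability at most $e^{-x}$ for large $C_1$. This proves (9).

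Next, (8) and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
$$P(\mathbb P_SX_j^2\le\sigma_j^2-t)\le\exp\{-mt^2/(2L\sigma_j^2)\}.$$
So $\sigma_j^2\le2\hat v_j+2Lx/N$ with probability at least $1-e^{-x}$. Take $x=\log\{6\cdot2^K(p+1)/\alpha\}$ and combine this with (8), (9) and a union bound. For large $\tau$, with probability at least $1-\alpha/2$,
$$\sup_\beta|\hat\Psi_j(\beta)-\Psi_j(\beta)|\le\lambda_j\quad\text{for all }j. \tag{11}$$

*Step 2: curvature.* Let $x_0=\log(2L)/M$. By (A1), $E[(X^T\Delta)^2;\|X\|_{\max}>x_0]\le\|\Delta\|_\Sigma^2/2$ for every $\Delta$. On the complementary event, $w_\beta$ and $\mu'$ are bounded below. Thus (7) gives
$$(\beta-\beta^0)^T\Psi(\beta)\ge c\|\beta-\beta^0\|_\Sigma^2. \tag{12}$$

*Step 3: the iteration.* Let $d_t$ be the vector in braces in (6), and let $\Delta_t=b_t-\beta^0$. By (5), $\|d_t\|_2\le\Gamma$. Projection is nonexpansive, so
$$\|\Delta_{t+1}\|_2^2\le\|\Delta_t\|_2^2-\frac{2R}{\Gamma\sqrt I}d_t^T\Delta_t+\frac{R^2}I.$$
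Summing gives $I^{-1}\sum_td_t^T\Delta_t\le R\Gamma/\sqrt I\le1/N$.

Put $D^2=I^{-1}\sum_t\|\Delta_t\|_\Sigma^2$, which is at least $\|\hat\beta-\beta^0\|_\Sigma^2$. Let $J$ be the support of $\beta^0$. By (11), (12) and the inequality ${\rm sign}(b_{tj})\Delta_{tj}\ge|b_{tj}|-|\beta_j^0|$,
$$cD^2\le\frac1N+\frac1I\sum_{t,j}\lambda_j(|\Delta_{tj}|+|\beta_j^0|-|b_{tj}|)\le\frac1N+\frac2I\sum_t\sum_{j\in J}\lambda_j\min(|\Delta_{tj}|,|\beta_j^0|).$$
The Cauchy–Schwarz inequality and (A2) now give
$$D^2\le C\rho+C\sqrt\rho\,\min\Big\{D\Big(\sum_{j\in J}\frac{\hat v_j}{\sigma_j^2}\Big)^{1/2},\ \sum_{j\in J}\hat v_j^{1/2}|\beta_j^0|\Big\}.$$
By (8) and Markov's inequality, with probability at least $1-\alpha/2$ the two sums are at most $Cs$ and $C$. Hence $D^2\le C\min(s\rho,\rho+\sqrt\rho)$. Also $D^2\le4R^2L$ always, and the theorem follows. ∎

### A.4. Two Indistinguishable Models

Let $\mathcal H$ be a family of subsets of $[K]$ that is closed under taking subsets and contains no required family. Define
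$$\mathcal B=\{A\subseteq[K]:A\cup\{k\}\notin\mathcal H\text{ for some }k\},$$
and for each $A\in\mathcal B$ fix such an index $k(A)$. For $z\in\mathbb R^K$, write $z_A=\sum_{k\in A}z_k$ and $z_\bullet=z_{[K]}$.

The first lemma is the heart of the argument. Its passage from pointwise to global positivity is in the spirit of Einsiedler et al. (2003).

**Lemma 1.** For every $\Lambda>0$ there are $h>0$, an integer $\ell_0\ge K$, a function $0<\omega(z)\le e^{-\Lambda\|z\|_2}$, and functions $\varphi_A^0,\varphi_A^1$ ($A\in\mathcal B$) supported on $\mathcal Z=\{z\in h\mathbb Z^K:|z_\bullet|\le h\ell_0\}$, such that

(i) $|\varphi_A^i|\le C\omega$;

(ii) $\sum_{z_k}\varphi_A^i(z)=0$ for every $k\in A$, whatever the other coordinates;

(iii) $\sum_{A\in\mathcal B}\{\varphi_A^1(z)-\mu(z_\bullet)\varphi_A^0(z)\}\ge\omega(z)$ on $\mathcal Z$.

*Proof.* For $\gamma\in\mathbb R^K$ and $q=(q_\ell)_{|\ell|\le\ell_0}$, define
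$$(D_A^\gamma q)_\ell=\sum_{T\subseteq A}(-1)^{|A\setminus T|}e^{-h\gamma_T}q_{\ell+|T|},\qquad-\ell_0\le\ell\le\ell_0-|A|.$$
The equation $D_A^\gamma q=0$ is a linear recurrence with characteristic roots $e^{h\gamma_k}$, $k\in A$. Its solutions are the restrictions to the grid $\{h\ell\}$ of the functions in
$$\mathcal E_A(\gamma)=\ker\prod_{k\in A}(d/du-\gamma_k).$$
Restriction is injective on $\mathcal E_{[K]}(\gamma)$, which contains every $\mathcal E_A(\gamma)$. Let $\boldsymbol\mu$ be the diagonal matrix with entries $\mu(h\ell)$.

*Step 1.* We claim that for some $(h,\ell_0)$ there is no $\gamma$ with $\|\gamma\|_2\le\Lambda$ and no nonzero $q\ge0$ satisfying
$$D_A^\gamma q=D_A^\gamma\boldsymbol\mu q=0\quad\text{for all }A\in\mathcal B. \tag{13}$$

Suppose otherwise, and take $h=1/\nu$ and $\ell_0=\nu^2$ with $\nu\to\infty$. We obtain $\gamma^\nu$ and $f_\nu,g_\nu\in\bigcap_{A\in\mathcal B}\mathcal E_A(\gamma^\nu)$ with $g_\nu\not\equiv0$, such that $g_\nu\ge0$ and $f_\nu=\mu g_\nu$ on the grid. Scale the pair so that its $2K$ derivatives at $0$ of orders less than $K$ form a unit vector. Pass to a subsequence along which this vector and $\gamma^\nu$ converge.

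Solutions of linear differential equations depend continuously on the coefficients and initial values. So $(f_\nu,g_\nu)$ converges locally uniformly, with all derivatives, to a nonzero pair $(f,g)$ of functions in $\bigcap_{A\in\mathcal B}\mathcal E_A(\gamma)$. In the limit, $g\ge0$ and $f=\mu g$ on $\mathbb R$. In particular $g\not\equiv0$.

Let $m(\theta)=\min_{A\in\mathcal B}\#\{k\in A:\gamma_k=\theta\}$, and let $\theta_1,\dots,\theta_d$ be the values with $m_a=m(\theta_a)\ge1$. The intersection of the spaces $\mathcal E_A(\gamma)$ is spanned by $u^je^{\theta_au}$, $j<m_a$. So $(f,g)$ is a representation of type $(m_1,\dots,m_d)$.

Choose a partition with $G_a\supseteq\{k:\gamma_k=\theta_a\}$. By hypothesis, some member $G_a^c\cup T$ of its required family lies outside $\mathcal H$. Delete one element of $T$ from this set, or nothing if $T$ is empty. The result belongs to $\mathcal B$ and has fewer than $m_a$ elements in $G_a$. This contradicts the definition of $m_a$ and proves the claim. Fix such $(h,\ell_0)$.

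*Step 2.* If a subspace of Euclidean space contains no nonzero nonnegative vector, its orthogonal complement contains a strictly positive vector. This follows by separating the subspace from the simplex. Apply it to the solution space of (13). For each $\gamma$ in the ball we get vectors $c_A^0,c_A^1$ with
$$\sum_{A\in\mathcal B}\{(D_A^\gamma)^Tc_A^1-\boldsymbol\mu(D_A^\gamma)^Tc_A^0\}>2\quad\text{in every entry}. \tag{14}$$
The same vectors work near $\gamma$, and (14) is preserved by convex combinations of the vectors. A partition of unity on the compact ball therefore gives continuous functions $c_A^i(\gamma)$ satisfying (14). Set their entries $c_{A,\ell}^i$ to zero outside $-\ell_0\le\ell\le\ell_0-|A|$.

*Step 3.* Let $\omega(z)=\exp\{-\Lambda(\varrho^2+\|z\|_2^2)^{1/2}\}$ and $\gamma(z)=\nabla\log\omega(z)$. Then $\|\gamma(z)\|_2\le\Lambda$, and $\gamma(\cdot)$ is $(\Lambda/\varrho)$-Lipschitz. Define
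$$\varphi_A^i(z)=\sum_{T\subseteq A}(-1)^{|A\setminus T|}\,\omega(z-h1_T)\,c^i_{A,\,z_\bullet/h-|T|}\big(\gamma(z-h1_T)\big),$$
where $1_T$ is the indicator vector of $T$. This function is supported on $\mathcal Z$. It is a mixed difference, in the coordinates of $A$, of a summable function, which gives (ii).

As $\varrho\to\infty$, we have $\omega(z-h1_T)/\omega(z)=\exp\{-h\gamma_T(z)+O(1/\varrho)\}$. The $c_A^i$ are bounded and uniformly continuous. Hence, uniformly on $\mathcal Z$,
$$\varphi_A^i(z)/\omega(z)-\big[(D_A^{\gamma(z)})^Tc_A^i(\gamma(z))\big]_{z_\bullet/h}\longrightarrow0.$$
For large $\varrho$ this gives (i) and, by (14), (iii). ∎

**Lemma 2.** For $0<\varepsilon<1$ there is a nonempty open set $\mathcal U\subseteq\{u\in\mathbb R^K:\|u\|_2\le2,\ |u_\bullet|\le1\}$, and there are functions $\zeta_1,\dots,\zeta_K$ vanishing off $\mathcal U$, such that $|\zeta_k(u)-u_\bullet|\le3\varepsilon|u_\bullet|$ on $\mathcal U$ and $\int\zeta_k(u)\,du_k=0$ on every line parallel to the $k$th axis.

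*Proof.* Let $u^\perp$ be the projection of $u$ on the hyperplane $u_\bullet=0$. Take the thin convex double cone
$$\mathcal U=\{u:|u_\bullet|<\varepsilon(1-\|u^\perp\|_2)\}.$$
Write a line as $u=u^0+te_k$ with $u^0_\bullet=0$, so that $u_\bullet=t$, and put $r_0=1-\|u^0\|_2$. Along the line, $1-\|u^\perp\|_2$ is within $|t|$ of $r_0$. So the line misses $\mathcal U$ if $r_0\le0$. Otherwise it meets $\mathcal U$ in an interval $(-t_-,t_+)$ with $\varepsilon r_0/t_\pm\in[1-\varepsilon,1+\varepsilon]$.

Set $\zeta_k=t(\varepsilon r_0/t_+)^2$ on $[0,t_+)$ and $\zeta_k=t(\varepsilon r_0/t_-)^2$ on $(-t_-,0)$. The two parts integrate to $\pm(\varepsilon r_0)^2/2$. ∎

**Lemma 3.** For all sufficiently small $\delta>0$ there are laws $P_+,P_-$ of $(Z,U,Y)$ on $\mathcal Z\times\mathcal U\times\{y_0,y_1\}$ such that

(a) $E_\pm(Y\mid Z,U)=\mu(Z_\bullet\pm\delta U_\bullet)$;

(b) $(Y,(Z_k,U_k)_{k\in S})$ has the same law under $P_+$ and $P_-$ for every $S\in\mathcal H$;

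(c) both densities lie between $c\,\omega(z)$ and $C\omega(z)$, and both Kullback–Leibler divergences are at most $C\delta^2$.

The constants do not depend on $\delta$. If $\mu$ takes values in $(0,1)$, we can take $y_0=0$ and $y_1=1$.

*Proof.* Put $\varphi^i(z,u)=\sum_{A\in\mathcal B}\varphi_A^i(z)\zeta_{k(A)}(u)$. A set $S\in\mathcal H$ cannot contain $A\cup\{k(A)\}$. By Lemma 1(ii) and Lemma 2, each $\varphi^i$ therefore vanishes when the variables $(z_k,u_k)$, $k\notin S$, are integrated out. Its total integral is also zero.

Let $\mu_\pm=\mu(z_\bullet\pm\delta u_\bullet)$. Off the null set $u_\bullet=0$, define
$$\pi_\pm=\delta\,\frac{\varphi^1-\mu_\mp\varphi^0}{\mu_+-\mu_-}.$$
Direct calculation gives
$$\pi_+-\pi_-=\delta\varphi^0,\qquad\pi_+\mu_+-\pi_-\mu_-=\delta\varphi^1. \tag{15}$$

By Lemmas 1 and 2, $(\varphi^1-\mu_\mp\varphi^0)/u_\bullet$ lies between $(1-C\varepsilon-C\delta)\omega$ and $C\omega$, where $C$ does not depend on $\varepsilon$ or $\delta$. Fix $\varepsilon$ small. All arguments of $\mu$ lie in a fixed compact interval, so $(\mu_+-\mu_-)/(\delta u_\bullet)$ is bounded above and below by positive constants. Thus $\pi_\pm\asymp\omega$ for small $\delta$. By (15) they have equal mass, and we normalize them to be the densities of $(Z,U)$.

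Choose $y_0<\mu<y_1$ on that compact interval. Let $Y=y_1$ with conditional probability $(\mu_\pm-y_0)/(y_1-y_0)$, which gives (a). By (15), at each value of $Y$ the two joint densities differ by $\delta$ times a linear combination of $\varphi^0$ and $\varphi^1$ with bounded constant coefficients. This gives (b). The difference is at most $C\delta\omega$, so the $\chi^2$ divergences are at most $C\delta^2$, which gives (c). ∎

### A.5. Proof of Necessity in Theorem 1, and of Theorem 3

Take $\mathcal H=\{S:n(S)>N_\mu\}$. By (3) it contains no required family. At most $2^KN_\mu$ subjects have $O_i\notin\mathcal H$. Apply Lemma 3 with $\Lambda=2KM/R+1$. There are finitely many possible $\mathcal H$, so the constants can be chosen independently of the pattern.

*Embedding.* Let $\chi$ be a random vector with entries in $[-1,1]$ and $E\chi\chi^T=\varsigma\,\mathbf I$ for some $\varsigma>0$. Let $t$ be a fixed vector with $t^T\chi\in\{-1,1\}$ almost surely. Given $\chi$, draw $(Z,U,Y)$ from $P_+$ or $P_-$ according to the sign of $t^T\chi$. Let modality $k$ consist of $2KZ_k/R$, the vector $U_k\chi$, and independent random signs in any remaining positions.

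The conditional mean has the form (1). Its coefficient vector $\beta(t)$ equals $R/(2K)$, $\delta t$ and $0$ on these three parts of each modality. Thus
$$\|\beta(t)\|_0\le K(1+\|t\|_0),\qquad\|\beta(t)\|_1=R/2+K\delta\|t\|_1.$$

Given $\chi$ and the signs, any linear form $x^TX$ is affine in $(Z,U)$. The set $\mathcal Z\times\mathcal U$ lies in no hyperplane, and $\|X\|_{\max}\le2K\|Z\|_2/R+2$. By Lemma 3(c), the conditional second moment of $x^TX$ is comparable to the squared norm of its affine coefficients, with or without the weight $(1+Y^2)e^{M\|X\|_{\max}}$.

Averaging, both matrices in (A1) are comparable to the diagonal matrix $\Omega$ that has entry $\varsigma$ on the coordinates $U_k\chi$ and $1$ elsewhere. So (A1) and (A2) hold with some $L_0,\kappa_0$, and $\Sigma\succeq c\,\Omega$. Also
$$\|\beta(t)-\beta(t')\|_\Omega^2=K\delta^2\varsigma\|t-t'\|_2^2. \tag{16}$$
By Lemma 3(b), subjects with $O_i\in\mathcal H$ carry no information about $t$, even if $\chi$ is revealed. The divergence between the observed-data laws for any $t,t'$ is therefore at most
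$$CN_\mu\delta^2. \tag{17}$$

*Necessity in Theorem 1.* If $N_\mu=0$, take $\chi=1$, $t=\pm1$ and $\delta$ small. The two laws belong to $\mathcal Q_M$ and have different coefficients. By (17) they have the same observed-data distribution. ∎

*Theorem 3.* We use Fano's inequality (Tsybakov 2009, Chapter 2). Suppose $m$ parameters are pairwise $2e$ apart and their pairwise divergences are at most $\mathcal K$. Then, under one of them, any estimator errs by at least $e$ with probability at least $1-(\mathcal K+\log2)/\log m$. This is at least $1/4$ if $m\ge2^{3/2}$ and $\mathcal K\le(\log m)/12$. Let $1\le r\le r_{\max}=\lfloor s/K\rfloor-1$, and note that $r_{\max}\asymp s$.

For the first bound, let $B=\lfloor p_*/s\rfloor\ge\max(64,\sqrt{p_*})$. Let $G$ be uniform on $[r]$, and let $\xi_1,\dots,\xi_B$ be independent random signs. Put $\chi_{(a,l)}=1\{G=a\}\xi_l$, so $\varsigma=1/r$. This uses $1+rB\le p_*$ predictors per modality. Each word $v\in[B]^r$ gives a vector $t=\sum_ae_{(a,v_a)}$ with $t^T\chi=\xi_{v_G}$ and $\|t\|_0=\|t\|_1=r$.

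A greedy choice gives at least $B^r/(2^rB^{r/2})\ge B^{r/4}$ words at pairwise Hamming distance at least $r/2$. For these, (16) is at least $\delta^2$. Take $\delta^2=c\min\{r\log p_*/N_\mu,\ r^{-2}\}$ with $c$ small. Then $\|\beta(t)\|_1\le R$, and Fano's inequality with (17) gives a lower bound of order $\delta^2$. Choosing the admissible $r$ nearest to $(N_\mu/\log p_*)^{1/3}$ gives the first term.

For the second bound, let $r$ be the largest power of two not exceeding $\min(r_{\max},\sqrt{N_\mu})$. We may assume that this minimum is at least $16$, since otherwise the first term dominates up to a constant. Let $\chi$ be a uniformly chosen row of an $r\times r$ Hadamard matrix $H$, so $\varsigma=1$. For $v\in\{-1,1\}^r$ put $t=H^Tv/r$. Then $t^T\chi$ is an entry of $v$, $\|t\|_0\le r$ and $\|t\|_1\le\sqrt r$.

The Varshamov–Gilbert bound gives at least $2^{r/8}$ words at pairwise distance at least $r/8$. For these, (16) is at least $\delta^2$. Taking $\delta^2=cr/N_\mu\le c/r$ gives the second term. ∎

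### A.6. Proof of Remark 4

It suffices to obtain (i)–(iii) of Lemma 1 with $\mathcal Z=\{-1,1\}^K$ and $\omega=1$. Take each $\varphi_A^i$ to be a multiple of $\prod_{k\in A}z_k$, and let $\mathcal W$ be the span of these products over $A\notin\mathcal B$. By orthogonality, the left side of (iii) can be made identically $1$, provided that $W\in\mathcal W$ and $\mu(z_\bullet)W\in\mathcal W$ together imply $W=0$.

For the identity link, some pair lies outside $\mathcal H$, so some $\{k\}$ belongs to $\mathcal B$. Then neither $W$ nor $z_\bullet W$ depends on $z_k$, and $W=0$.

For the log and logit links, $A$ and $A^c$ cannot both lie outside $\mathcal B$. The complement of $\mathcal B$ is closed under taking subsets. So $\mathcal W$ is spanned by $\{e^{z_A}:A\notin\mathcal B\}$, and also by $\{e^{-z_A}:A\notin\mathcal B\}$. The $2^K$ functions $e^{z_A}$ are linearly independent, and hence $\mathcal W\cap e^{z_\bullet}\mathcal W=\{0\}$. Finally, $\mu W=e^{z_\bullet}W$ for the log link and $\mu W=e^{z_\bullet}(W-\mu W)$ for the logit link. In both cases $W=0$. ∎
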